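# How Far Can Infrequent Averaging Go? Sharp Limits for Federated Domain Generalization in a Linear Causal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Communicating less can help federated models generalize to unseen domains. Bai and Inouye (2026) explain this with a linear causal model in which one-shot averaging (OSA) lies closer to the invariant predictor than centralized training does. They leave the schedules between these extremes open. We determine how much those schedules can gain in the long run, for their isotropic model and population gradient steps of size at most $1/L$.

With $n$ local steps per round, the supremum of the factor by which FedAvg reduces the spurious weight of OSA is an explicit constant $C_n\le1.2985$. The reduction is therefore always below 23%. Nevertheless, on suitable instances a fixed period beats both extremes in distance to the invariant predictor by a factor approaching $\sqrt{1+\gamma}$, where $\gamma$ is the squared product of the norms of the causal and spurious coefficients. This is optimal within a factor $1.2985$. When round lengths may vary, the optimal factor for both criteria is exactly $1+\gamma$, and a two-stage schedule approaches it. For anisotropic noise and a fixed period, we prove an additive bound on spurious reliance and show that no multiplicative bound exists.

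## 1 Introduction

In federated learning (FL), the data of each client often come from one site, device or population. A model trained across these clients may later be deployed in a domain that none of them represents. Federated domain generalization (DG) asks that the model remain accurate there, so it should avoid features whose relation to the label may change.

Bai and Inouye (2026) observed that the communication frequency of FedAvg (McMahan et al., 2017) affects this ability, and built their FedLOE method on that observation. Their theory compares two extremes in a linear structural equation model. Communicating at every step gives empirical risk minimization (ERM). Averaging fully trained local experts once gives OSA, which they prove is closer to the invariant predictor. Their experiments, however, favor an intermediate frequency, and they expect such frequencies to improve on both extremes. This leaves a quantitative question: *How much better than one-shot averaging can any communication schedule be?*

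Both extremes can be computed from scalar averages. An intermediate schedule instead weights the experts by matrices that need not commute. Its limit can leave the convex hull of the experts, and it depends on feature variances that affect neither extreme. We control these effects for the population loss and step sizes at most $1/L$, where $L$ is the largest client smoothness constant. Our contributions are as follows:

1. In the isotropic model of Bai and Inouye, we find the optimal factor $C_n\le 1.2985$ by which a fixed period $n$ can reduce the limiting spurious weight below that of OSA.
2. In the same model, we show that an intermediate period can beat both extremes by an unbounded factor in distance to the invariant predictor. We determine that factor up to a constant.
3. We prove a long-run lower bound for all schedules in this model, and match it with a two-stage schedule on suitably chosen instances.
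4. For anisotropic noise and a fixed period, we prove an additive bound and construct an instance whose limiting spurious weight is exactly zero.

## 2 Background

There are $K$ equally weighted clients, each holding one domain. We write $\langle a_k\rangle=\frac1K\sum_k a_k$ and $a_+=\max\{a,0\}$.

### 2.1 The linear structural equation model

Bai and Inouye extend an example of Arjovsky et al. (2019) to the model

$$x_{\mathcal I}=\xi_1,\qquad y=x_{\mathcal I}^\top\alpha_{\mathcal I}+\xi_2,\qquad x_{\mathcal S}=y\,\alpha_{\mathcal S}+\xi_3. \tag{1}$$

The nonzero vectors $\alpha_{\mathcal I},\alpha_{\mathcal S}$ are shared by all domains.

**Assumption 2.1** (Isotropic noise). In domain $k$, the three noises are centered and mutually uncorrelated. Their covariances are $\sigma_1^2(k)I$, $\sigma_2^2(k)$ and $\sigma_3^2I$, and all variances are positive.

The invariant predictor is $\alpha^*=(\alpha_{\mathcal I},0)$. For a predictor $w=(w_{\mathcal I},w_{\mathcal S})$, define its *spurious reliance* and its *distance* by

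$$v(w)=\alpha_{\mathcal S}^\top w_{\mathcal S},\qquad d(w)=\|w-\alpha^*\|.$$

We also set $\gamma=\|\alpha_{\mathcal I}\|^2\|\alpha_{\mathcal S}\|^2$.

### 2.2 Federated averaging

Client $k$ has loss $\mathcal L_k(w)=\frac12\mathbb E_k(y-x^\top w)^2$, with Hessian $\Sigma_k$ and minimizer $w_k$. Let $L=\max_k\|\Sigma_k\|$.

**Assumption 2.2** (Local gradient descent). A schedule is a sequence of positive integers $n_1,n_2,\dots$. In round $t$, each client starts from the server model and takes $n_t$ exact gradient steps of a common size $0<\eta\le1/L$. The server averages the results to obtain $w^{(t)}$. The initialization is arbitrary.

For a fixed period $n_t\equiv n$, the round map is a contraction. We denote its fixed point by $w^{[n]}$. Thus $w^{\rm ERM}=w^{[1]}$ and $w^{\rm OSA}=\langle w_k\rangle=\lim_n w^{[n]}$.

Under Assumption 2.1, the experts lie on the line

$$w(\rho)=\Big((1-\rho)\alpha_{\mathcal I},\ \frac{\rho\,\alpha_{\mathcal S}}{\|\alpha_{\mathcal S}\|^2}\Big),\qquad\text{at}\quad \rho_k=\frac{\sigma_2^2(k)\|\alpha_{\mathcal S}\|^2}{\sigma_2^2(k)\|\alpha_{\mathcal S}\|^2+\sigma_3^2}.$$

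Write $\bar\rho=\langle\rho_k\rangle$ and $\rho_{\min}=\min_k\rho_k$. Then $w^{\rm OSA}=w(\bar\rho)$ has reliance $\bar\rho$. Theorem 3.3 of Bai and Inouye shows that ERM lies on the same line with reliance at least $\bar\rho$.

*Remark 2.3* (Relation to test risk). Suppose a test domain keeps the mechanism for $y$, has $\sigma_1=1$, and replaces $x_{\mathcal S}$ by independent standard noise. Its excess squared error is then $d(w)^2$. Some restriction on the test domain is necessary. If the test domain follows (1) with $\sigma_2^2=\langle\sigma_2^2(k)\rangle$, then ERM is its exact risk minimizer. Hence the risk comparison in Corollary 3.5 of Bai and Inouye cannot hold for every test domain, and we do not use it.

## 3 The limits of a fixed communication period

**Motivating example: clients can control different coordinates.** Suppose the client with the least label noise has invariant features of large variance, while the other clients have invariant features of tiny variance. At a suitable period, all clients fit their spurious coefficients, but only the first noticeably moves the invariant ones. The server then inherits the invariant coefficients of the best expert and the spurious coefficients of OSA. Neither extreme has this behavior.

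**Theoretical analysis.** The example does not improve the spurious coefficients. Our first theorem shows that no fixed period improves them by much. Define

$$g_n=\max_{0\le\zeta\le1}\Big(\frac{\zeta+\zeta^2+\dots+\zeta^n}{n}-\zeta^n\Big),\qquad C_n=1+g_n .$$

Then $C_1=1$, $C_2=9/8$, and $C_n$ increases to

$$C_\infty=\max_{x>0}\,(1+1/x)(1-e^{-x})\le1.2985 .$$

The last numerical inequality is Lemma 7(b) of Ali et al. (2019).

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, every $n\ge1$ satisfies*

$$\bar\rho-\rho_{\min}\le C_n\big(v(w^{[n]})-\rho_{\min}\big). \tag{2}$$

*In particular,*

$$\|w^{[n]}_{\mathcal S}\|\ \ge\ \frac{\|w^{\rm OSA}_{\mathcal S}\|}{C_n}\ >\ 0.77\,\|w^{\rm OSA}_{\mathcal S}\| .$$

*For every $n$, the supremum of $\|w^{\rm OSA}_{\mathcal S}\|/\|w^{[n]}_{\mathcal S}\|$ over all model parameters, client counts and allowed step sizes equals $C_n$.*

The constant does not depend on the dimension, the number of clients or the condition numbers. Distance behaves differently, because it also measures the invariant coefficients.

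**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, every $n\ge1$ satisfies*

$$d(w^{\rm OSA})\le C_n\sqrt{1+\gamma}\;d(w^{[n]}).$$

*Conversely, for all $\alpha_{\mathcal I},\alpha_{\mathcal S}$, $K\ge2$ and $\varepsilon>0$, there are noise variances, an allowed step size and a finite period $n$ such that*

$$\frac{\min\{d(w^{\rm ERM}),\,d(w^{\rm OSA})\}}{d(w^{[n]})}\ge\sqrt{1+\gamma}-\varepsilon .$$

The proofs are in Appendices B and C. The dynamics reduce to two coordinates: the reliance $v$, and the fraction $q$ of the invariant coefficients that has been lost. When $q\le v$ at the fixed point, (2) follows from a quadratic identity. When $q>v$, we find one linear combination of the two fixed-point equations in which clients with $\rho_k>v$ cannot be discounted by more than $C_n$ relative to the others.

## 4 A two-stage schedule and the limit for all schedules

The bound in Theorem 3.1 depends on all rounds having the same length. In the motivating example, it is overcome by repeating two stages.

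**Stage 1: Infrequent communication.** Long rounds bring the invariant coefficients close to those of the best expert. The reliance remains near $\bar\rho$.

**Stage 2: A burst of frequent communication.** The model now predicts part of the causal signal twice, once through $x_{\mathcal I}$ and once through $x_{\mathcal S}$. Rounds of length one remove this excess. When $\gamma$ is large, they do so mainly by lowering the reliance. The burst ends before the slower drift toward ERM has an effect.

The next theorem shows that this mechanism gives the largest possible gain.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, let*

$$\theta=\rho_{\min}+\frac{\bar\rho-\rho_{\min}}{1+\gamma}.$$

1. *Every schedule satisfies*
$$\liminf_{t}v(w^{(t)})\ge\theta,\qquad \liminf_t d(w^{(t)})\ge\frac{\theta}{\bar\rho}\,d(w^{\rm OSA}).$$
2. *Fix any $\alpha_{\mathcal I},\alpha_{\mathcal S},\sigma_3,\sigma_2(1),\dots,\sigma_2(K)$ and $\varepsilon>0$. There are variances $\sigma_1^2(k)$, an allowed step size and a cyclic two-stage schedule whose end-of-cycle models converge to a point within $\varepsilon$ of $w(\theta)$. Thus both bounds are sharp simultaneously.*
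3. *If $\sigma_1(k)$ does not depend on $k$, part 1 holds with $\bar\rho$ in place of $\theta$.*

The proof, in Appendix C, exhibits a convex region that rounds of every length preserve. Part 3 shows that any long-run gain over OSA requires a shift in the invariant features, although that shift changes neither OSA nor ERM.

Table 1: Supremum of the long-run improvement factor over OSA under Assumptions 2.1 and 2.2. The constants $C_n$ are approached as $\gamma\to\infty$. The other entries hold for each $\gamma$.

| Setting | Spurious reliance | Distance to $\alpha^*$ |
|---|---|---|
| Common $\sigma_1$, any schedule | $1$ | $1$ |
| Fixed period | $C_\infty$ (exactly $C_n$ at period $n$) | between $\sqrt{1+\gamma}$ and $C_\infty\sqrt{1+\gamma}$ |
| Any schedule | $1+\gamma$ | $1+\gamma$ |

## 5 Beyond isotropic noise

Bai and Inouye expect their comparison to extend to richer linear models. For intermediate periods, general covariances change the form of the answer.

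**Theorem 5.1.** *Keep Assumption 2.2. Relax Assumption 2.1 so that $\xi_1$ has an arbitrary positive definite covariance in each domain, and $\xi_3$ has an arbitrary common positive definite covariance. Let $\bar\rho=v(w^{\rm OSA})$.*

1. *For every $n$,*
$$v(w^{[n]})\ge\bar\rho-\frac{g_n}{4}(1-\bar\rho)\ge\bar\rho-0.075\,(1-\bar\rho).$$
2. *There is an instance with two invariant features and one spurious feature in which every expert, OSA and ERM have positive reliance, but $w^{[2]}_{\mathcal S}=0$.*

A fixed period can therefore cancel a weak reliance exactly, but it cannot remove a strong one. The proof is in Appendix D.

## 6 Related work

### 6.1 Heterogeneity and invariance

The closest work is Bai and Inouye (2026). The model, the comparison of the two extremes and the question studied here are theirs. Heterogeneous training is also known to favor invariant solutions in matrix sensing (Xu et al., 2024) and to recover shared representations in multi-task regression (Collins et al., 2022). Those results concern factorized models. Our bounds concern a single linear layer, with the communication schedule as the only design choice besides the step size.

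### 6.2 Fixed points of local methods

The quadratic fixed-point equation that we use is standard (Pathak and Wainwright, 2020; Charles and Konečný, 2021). Patel et al. (2024) bound the discrepancy of this fixed point in terms of heterogeneity. Wang (2026) finds its exact worst-case distance from the pooled optimum, given curvature bounds and the size of the client gradients at that optimum. These bounds depend on curvature and do not give the direction of the displacement. Theorem 3.1 is a one-sided comparison with OSA that is uniform in all curvatures. Theorem 4.1 also covers schedules that have no fixed point.

### 6.3 Spectral comparisons and chained schedules

The constant $C_\infty$ arises in the comparison of gradient flow with ridge regression by Ali et al. (2019). We use a discrete version of their scalar inequality. Following local training by synchronous training is the idea of FedChain (Hou et al., 2022), where it speeds up convergence to the pooled optimum. Our second stage is stopped well before it approaches that optimum.

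## 7 Conclusion and discussion

In the isotropic linear model behind FedLOE, intermediate communication can outperform both extremes by an arbitrarily large factor. At a fixed period, a large gain must come from restoring the invariant coefficients, because the spurious ones shrink by less than 23% relative to OSA. Varying the round length can improve both, by a factor of up to $1+\gamma$.

Our results concern exact gradients and long-run behavior. They do not cover sampling noise, early stopping from a favorable initialization, or deep featurizers. The extremal instances use very unequal feature variances, so they describe what is possible and need not be typical. For distance at a fixed period, a factor $C_\infty$ remains between our upper and lower bounds.

# Appendix

## A Preliminaries

### A.1 Reduction to two coordinates

Suppose Assumption 2.1 holds. Write

$$w_{\mathcal I}=(1-q)\alpha_{\mathcal I}+w_{\mathcal I}^\perp,\qquad w_{\mathcal S}=v\,\alpha_{\mathcal S}/\|\alpha_{\mathcal S}\|^2+w_{\mathcal S}^\perp,$$

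where $w_{\mathcal I}^\perp\perp\alpha_{\mathcal I}$ and $w_{\mathcal S}^\perp\perp\alpha_{\mathcal S}$. Then

$$2\mathcal L_k=\sigma_1^2(k)\|\alpha_{\mathcal I}\|^2(q-v)^2+\sigma_2^2(k)(1-v)^2+\frac{\sigma_3^2v^2}{\|\alpha_{\mathcal S}\|^2}+\sigma_1^2(k)\|w_{\mathcal I}^\perp\|^2+\sigma_3^2\|w_{\mathcal S}^\perp\|^2 .$$

The orthogonal components decouple and tend to zero under every schedule, so we discard them. On the remaining plane,

$$d(w)^2=(\gamma q^2+v^2)/\|\alpha_{\mathcal S}\|^2 . \tag{3}$$

With $z=(q,v)^\top$ and $\mathbf 1=(1,1)^\top$, a local step is $z\leftarrow z-H(s_k,h_k)(z-\rho_k\mathbf 1)$, where

$$H(s,h)=\begin{pmatrix}s&-s\\-\gamma s&\gamma s+h\end{pmatrix},\qquad s_k=\eta\sigma_1^2(k),\qquad h_k=\frac{\sigma}{1-\rho_k},\qquad\sigma=\eta\sigma_3^2 .$$

In particular, $h_k$ increases with $\rho_k$.

The matrix $H$ is self-adjoint for the inner product with squared norm $\gamma q^2+v^2$. Since $\det H=sh$ and $\det(H-hI)=-\gamma sh$, its eigenvalues satisfy

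$$0<\lambda_1<h<\lambda_2,\qquad (h-\lambda_1)(\lambda_2-h)=\gamma\lambda_1\lambda_2 . \tag{4}$$

Call $(s,h)$ *admissible* if $\lambda_2\le1$. The discarded eigenvalues $s_k$ and $\sigma$ do not exceed $\lambda_2$. Hence $\eta\le1/L$ holds exactly when all clients are admissible. Any $\gamma>0$, any admissible pairs and any $0<\sigma<\min_kh_k$ arise from an instance of (1).

For an admissible pair, $P=I-H$ is entrywise nonnegative. Lowering $h$ preserves admissibility and increases $P$ entrywise. After a local step, each coordinate is a convex combination of $q$, $v$ and $\rho_k$. Consequently every round map preserves the coordinatewise order, and its fixed point lies in $[\rho_{\min},\max_k\rho_k]^2$.

The spectral decomposition gives $p,\pi\in[0,1]$ such that, for every function $F$,

$$(F(H)\mathbf 1)_2=pF(\lambda_1)+(1-p)F(\lambda_2),\qquad F(H)_{22}=\pi F(\lambda_1)+(1-\pi)F(\lambda_2). \tag{5}$$

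Taking $F(\lambda)=\lambda$ and $F(\lambda)=1/\lambda$, respectively, shows that

$$p\lambda_1+(1-p)\lambda_2=h,\qquad \frac{\pi}{\lambda_1}+\frac{1-\pi}{\lambda_2}=\frac1h . \tag{6}$$

Together with (4), this confirms that both weights lie in $[0,1]$.

Let $\phi(\lambda)=1-(1-\lambda)^n$. In $n$ steps a client moves by $\Delta=M(\rho\mathbf 1-z)$, where

$$M=\phi(H)=\begin{pmatrix}A+D&-D\\-\gamma D&B+\gamma D\end{pmatrix}.$$

Since $H\mathbf 1=(0,h)^\top$, the three coefficients are

$$A=h\sum_{j=0}^{n-1}(P^j)_{12},\qquad B=h\sum_{j=0}^{n-1}(P^j)_{22},\qquad D=(P^n)_{12}. \tag{7}$$

Since $(\gamma,1)H=(0,h)$, we also have

$$B+\gamma A=h\sum_{j=0}^{n-1}(P^j\mathbf 1)_2 . \tag{8}$$

### A.2 Scalar facts

For $\lambda\in(0,1]$ and $\zeta=1-\lambda$, define

$$G(\lambda)=\frac1n\sum_{j=1}^n\zeta^j-\zeta^n,\qquad r(\lambda)=\frac{n\lambda}{1+(n-1)\lambda}.$$

Write $g=g_n$, so that $0\le G\le g$. Summing the geometric series gives

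$$\frac{\phi(\lambda)}{\lambda}=\sum_{j=0}^{n-1}\zeta^j=n(1+G)-(n-1)\phi,\qquad\text{equivalently}\qquad \phi=r(1+G). \tag{9}$$

**Lemma A.1.** *Let $n\ge2$.*

- *(a) $G/\phi$ is nonincreasing and at most $1$.*
- *(b) $\lambda G(\lambda)/(1-\lambda)$ is nondecreasing on $(0,1)$.*
- *(c) $y\mapsto1/\phi(1/y)$ is convex on $[1,\infty)$.*
- *(d) $C_n$ increases to $C_\infty$. Moreover $g_2=1/8$, $g_3\ge1/6$, $g_4\ge11/54$ and $g_9>1/4$.*

*Proof.* (a) We have $nG/\phi=\sum_{i<n}i\zeta^i/\sum_{i<n}\zeta^i\le n$. Its derivative in $\log\zeta$ is a variance, so it increases with $\zeta$.

(b) The expression equals $(1-\zeta^n)/n-\zeta^{n-1}(1-\zeta)$. Its derivative in $\zeta$ is $-(n-1)\zeta^{n-2}(1-\zeta)\le0$.

(c) With $\zeta=1-1/y$, the derivative in $y$ is $n\big(\sum_{i<n}\zeta^{\,i-(n-1)/2}\big)^{-2}$. Pairing opposite exponents shows that the sum decreases in $\zeta\in(0,1)$.

(d) At $\zeta=e^{-x/n}$,

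$$G=\frac{1-e^{-x}}{n(e^{x/n}-1)}-e^{-x},$$

and the denominator decreases to $x$ as $n$ grows. For $n=2$ we have $G=\zeta(1-\zeta)/2$. For $n=3,4,9$, evaluate $G$ at $\zeta=1/2,\,2/3,\,5/6$, respectively. ∎

### A.3 An identity at the fixed point

This subsection allows the general covariances of Theorem 5.1. Let $\Gamma=\operatorname{Cov}(\xi_3)$, and put

$$\mathsf H_k=\eta\Sigma_k,\qquad e=(0,\alpha_{\mathcal S}),\qquad \beta=\frac{\eta}{\alpha_{\mathcal S}^\top\Gamma^{-1}\alpha_{\mathcal S}},\qquad \rho_k=e^\top w_k .$$

**Lemma A.2.** *We have $1-\rho_k=\beta e^\top\mathsf H_k^{-1}e$. Moreover, with $d_k=w^{[n]}-w_k$,*

$$\bar\rho-v(w^{[n]})=\Big\langle e^\top G(\mathsf H_k)d_k-\frac{d_k^\top\phi(\mathsf H_k)d_k}{n\beta}\Big\rangle . \tag{10}$$

*Proof.* Let $w^\circ=(\beta/\eta)(0,\Gamma^{-1}\alpha_{\mathcal S})$. Then $e^\top w^\circ=1$ and $x^\top w^\circ-y=\xi_3^\top w^\circ_{\mathcal S}$. Thus $\eta\nabla\mathcal L_k(w^\circ)=\beta e$ for every $k$. It follows that $w^\circ-w_k=\beta\mathsf H_k^{-1}e$, which proves the first claim.

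The fixed-point equation is $\langle\phi(\mathsf H_k)d_k\rangle=0$. Also $d_k=(w^{[n]}-w^\circ)+\beta\mathsf H_k^{-1}e$. Therefore, using (9) and the fixed-point equation again,

$$\langle d_k^\top\phi(\mathsf H_k)d_k\rangle=\beta\langle e^\top\mathsf H_k^{-1}\phi(\mathsf H_k)d_k\rangle=n\beta\langle e^\top d_k+e^\top G(\mathsf H_k)d_k\rangle .$$

Finally, $\langle e^\top d_k\rangle=v(w^{[n]})-\bar\rho$. ∎

## B Proof of Theorem 3.1

For $n=1$ we have $G=0$, so (10) gives $v\ge\bar\rho$. Equality holds for identical clients. Assume $n\ge2$ from now on.

For any number $\kappa$, the displacement of a client satisfies

$$\Delta_2+\kappa\Delta_1=(B+\kappa A)(\rho-v)+\big(\gamma D-\kappa(A+D)\big)(q-v). \tag{11}$$

The last term vanishes at the client-specific value $\hat\kappa=\gamma D/(A+D)$. The main step is to find a multiplier that works for all $s$ at once.

### B.1 A multiplier that does not depend on the feature variance

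**Lemma B.1.** *There is a positive nonincreasing function $\kappa(h)$ on $(0,1)$, depending only on $n$ and $\gamma$, such that every admissible $(s,h)$ satisfies $\kappa(h)\le\hat\kappa$ and*

$$\frac{\phi(h)}{1+g}\ \le\ B+\kappa(h)A\ \le\ B+\hat\kappa A\ \le\ \phi(h).$$

*Proof.* **Step 1: the multiplier.** Put $\mu=1-h/\lambda_2\in(0,1-h]$. Equations (4) and (6) give

$$\lambda_1=\frac{h\mu}{\mu+\gamma},\qquad p=\frac{\mu(\mu+\gamma)}{\mu^2+\gamma}\ge\mu . \tag{12}$$

Define

$$\mu_0=\begin{cases}1-h,&h\le1/2,\\ 1/(4h),&h\ge1/2,\end{cases}\qquad \lambda_0=\frac{h\mu_0}{\mu_0+\gamma},\qquad \zeta_i=1-\lambda_i\quad(i=0,1,2),$$

$$X=h\sum_{i=1}^{n-1}\zeta_0^{-i},\qquad \kappa(h)=\frac{\gamma}{1+X}.$$

As $h$ increases, $h\mu_0$ does not decrease and $\mu_0$ decreases. So $\lambda_0$ and $X$ increase, and $\kappa(h)$ decreases. Since $\mu\le\mu_0\le1$, we have $\lambda_1\le\lambda_0\le h/(1+\gamma)$.

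We have $(P^j)_{12}=sb_j$ with $b_j=(\zeta_1^j-\zeta_2^j)/(\zeta_1-\zeta_2)$. Moreover, $b_{j+1}=\zeta_1b_j+\zeta_2^j\ge\zeta_0b_j$. By (7), $A/D\le X$, which is the inequality $\kappa(h)\le\hat\kappa$.

**Step 2: the upper bound.** Inverting $M$ and applying (5), (6) and Lemma A.1(c) gives

$$\frac1{B+\hat\kappa A}=(M^{-1})_{22}=\frac{\pi}{\phi(\lambda_1)}+\frac{1-\pi}{\phi(\lambda_2)}\ge\frac1{\phi(h)} . \tag{13}$$

**Step 3: two formulas for the lower bound.** Put

$$W=B+\kappa(h)A,\qquad f=\phi(h),\qquad \tau=\frac{\phi(\lambda_1)}{\phi(\lambda_0)}\le1,\qquad Z=\frac{\kappa(h)A}{\zeta_0^n}-p\tau .$$

Equations (5), (8) and (9) give

$$(1+(n-1)h)B+\gamma A=nh\big(1+pG(\lambda_1)+(1-p)G(\lambda_2)\big).$$

Substitute $\gamma=\kappa(h)(1+X)$ and $X=(n-1)h+nhG(\lambda_0)/\zeta_0^n$. Lemma A.1(a) gives $G(\lambda_1)\ge\tau G(\lambda_0)$, so

$$\frac{W}{r(h)}\ge1+(1-p)G(\lambda_2)-Z\,G(\lambda_0). \tag{14}$$

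Also $B=p\tau(1-\zeta_0^n)+(1-p)\phi(\lambda_2)$ by (5). Hence

$$W=p\tau+(1-p)\phi(\lambda_2)+\zeta_0^nZ. \tag{15}$$

Suppose for a contradiction that $W<f/(1+g)$. Equivalently,

$$\delta:=1-W/f>g/(1+g).$$

By (9), $W<r(h)$, so (14) forces $Z>0$. Since $\phi(\lambda_2)\ge f$, equation (15) gives

$$\delta f\le p(f-\tau)-\zeta_0^nZ . \tag{16}$$

Concavity of $\phi$ gives $\tau\ge\lambda_1/\lambda_0$. By (12),

$$1-\tau\le\frac{\gamma}{\mu+\gamma}\Big(1-\frac{\mu}{\mu_0}\Big). \tag{17}$$

**Step 4: the case $n\le8$ or $h\ge1/2$.** By (12) and (17),

$$p(f-\tau)=p(1-\tau)-p(1-f)\le\mu\Big(1-\frac\mu{\mu_0}\Big)-\mu(1-f)\le\frac{\mu_0f^2}{4}.$$

Thus $4\delta\le\mu_0f$. We also have $\mu_0f\le\max_{0\le\zeta\le1}\zeta(1-\zeta^n)$. This is immediate for $h\le1/2$, and it follows for $h\ge1/2$ because $\phi(h)/h$ decreases. The maximum equals $\frac n{n+1}(n+1)^{-1/n}$ and increases with $n$. Lemma A.1(d) now gives the following bounds.

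| Case | Upper bound on $\mu_0f$ | Lower bound on $4g/(1+g)$ |
|---|---|---|
| $n=2$ | $0.385$ | $4/9$ |
| $n=3$ | $0.473$ | $4/7$ |
| $4\le n\le8$ | $0.676$ | $44/65>0.6769$ |
| $n\ge9$, $h\ge1/2$ | $1/2$ | $4/5$ |

Each row contradicts $\delta>g/(1+g)$.

**Step 5: the case $n\ge9$ and $h<1/2$.** Now $\mu_0=1-h$. Lemma A.1(b) and (17) give

$$G(\lambda_2)\ge G(h)\,\frac{h(1-\lambda_2)}{\lambda_2(1-h)}=G(h)\Big(1-\frac\mu{\mu_0}\Big)\ge G(h)(1-\tau).$$

Let $Y=(1-p)(1-\tau)$. By (16), $p\ge\delta$, so $Y\le1/(1+g)$. If $Z\le Y$, then (14) gives

$$\frac W{r(h)}\ge1-Y\big(g-G(h)\big)\ge\frac{1+G(h)}{1+g}.$$

This says $W\ge f/(1+g)$, contrary to our supposition. Hence $Z>Y$. Put $u=\zeta_0^{n/2}$. Since $f\le1$, (16) yields

$$\delta\le(1-\tau)\big(p-u^2(1-p)\big).$$

The last factor is positive because $\delta>0$.

By Cauchy–Schwarz, $(\mu+\gamma)^2\le(1+\gamma)(\mu^2+\gamma)$. With (12), this gives $\lambda_1\ge ph/(1+\gamma)\ge p\lambda_0$. Thus $\zeta_1\le1-p+p\zeta_0$, and convexity gives $\zeta_1^{n/2}\le1-p+pu$. Consequently

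$$1-\tau=\frac{\zeta_1^n-u^2}{1-u^2}\le(1-p)\Big(1-p\,\frac{1-u}{1+u}\Big).$$

If $p\le3/11$, we obtain $\delta\le p(1-p)\le24/121<1/5$. If $p>3/11$, use $(1-p)(p-u^2(1-p))\le1/(4(1+u^2))$ to obtain

$$\delta\le\frac{8+14u}{44(1+u)(1+u^2)}<\frac15 .$$

The last inequality is equivalent to $4-26u+44u^2+44u^3>0$, which holds because $26^2<4\cdot4\cdot44$. But $g/(1+g)>1/5$ for $n\ge9$, a contradiction. ∎

### B.2 The inequality

Let $z=(q,v)^\top$ be the fixed point.

**Case $q\le v$.** Drop the nonnegative quadratic term in (10), and write

$$z-\rho_k\mathbf 1=(q-\rho_k)\mathbf 1+(v-q)(0,1)^\top .$$

By (5), both $(G(H)\mathbf 1)_2$ and $G(H)_{22}$ lie in $[0,g]$. Since $q\ge\rho_{\min}$,

$$\bar\rho-v\le g(q-\rho_{\min})+g(v-q)=g(v-\rho_{\min}).$$

This is (2).

**Case $q>v$.** Let $h_q=\sigma/(1-q)$ and $h_v=\sigma/(1-v)$, both in $(0,1)$. Take $\kappa=\kappa(h_q)$. We claim that every client satisfies

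$$\Delta_2+\kappa\Delta_1\ge\phi(h_v)\Big[\frac{(\rho_k-v)_+}{1+g}-(v-\rho_k)_+\Big]. \tag{18}$$

Suppose first that $\rho_k\le q$. Then $\Delta_1=A(\rho_k-q)+D(v-q)\le0$ and $\kappa\le\kappa(h_k)\le\hat\kappa$. By (11),

$$\Delta_2+\kappa\Delta_1\ge\Delta_2+\hat\kappa\Delta_1=(B+\hat\kappa A)(\rho_k-v).$$

If $\rho_k\le v$, Lemma B.1 bounds the coefficient above by $\phi(h_k)\le\phi(h_v)$. If $\rho_k>v$, it bounds the coefficient below by $\phi(h_k)/(1+g)\ge\phi(h_v)/(1+g)$. Both cases give (18).

Suppose next that $\rho_k>q$. The vector $\rho_k\mathbf 1-z$ is nonnegative. Replacing $h_k$ by $h_q$ in $P$, with $\rho_k$ fixed, therefore does not increase either entry of $(I-P^n)(\rho_k\mathbf 1-z)$. Apply (11) and Lemma B.1 to the admissible pair $(s_k,h_q)$. The second term of (11) is nonnegative, and the first is at least $\phi(h_q)(\rho_k-v)/(1+g)$. Since $h_q>h_v$, this proves (18).

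At the fixed point, the left side of (18) averages to zero. Hence $\langle(\rho_k-v)_+\rangle\le(1+g)\langle(v-\rho_k)_+\rangle$, and

$$\bar\rho-v\le g\langle(v-\rho_k)_+\rangle\le g(v-\rho_{\min}).$$

This proves (2). The statement about norms follows from $\|w_{\mathcal S}^{[n]}\|=v/\|\alpha_{\mathcal S}\|$.

### B.3 Sharpness

Choose $h\in(0,1)$ with $G(h)=g$. Fix $\rho\in(0,1)$ and set $\sigma=(1-\rho)h$. Give client 1 the parameters

$$\rho_1=\rho,\qquad h_1=h,\qquad s_1=\frac{1-h}{1-h+\gamma}.$$

Its eigenvalues are $\lambda_1=s_1h$ and $\lambda_2=1$. Give every other client $s_k=0$, $\rho_k=0$ and $h_k=\sigma$.

The matrix $\langle M_k\rangle$ is invertible, so the fixed point depends continuously on the parameters. This boundary instance is therefore a limit of admissible instances with positive variances, and it suffices to analyze it.

Only client 1 moves $q$, so its $\Delta_1$ vanishes at the fixed point. Let $S=B+\hat\kappa A$ for that client. By (11), the second fixed-point equation is $S(\rho-v)=(K-1)\phi(\sigma)v$. Thus

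$$\frac{\bar\rho}{v}=\frac{S+(K-1)\phi(\sigma)}{KS}\longrightarrow\frac{\phi(h)}S\qquad(\rho\to0,\ K\to\infty).$$

We have $1/\phi=1/r-G/\phi$, the function $1/r$ is affine in $1/\lambda$, and $G(1)=0$. Hence (6) and (13) give

$$\frac1S=\frac1{r(h)}-\pi\,\frac{G(\lambda_1)}{\phi(\lambda_1)} .$$

As $\gamma\to\infty$, we have $\pi\le\lambda_1/h=s_1\to0$, while $G/\phi\le1$. Therefore $\phi(h)/S\to\phi(h)/r(h)=1+g$. ∎

## C Proofs of Theorems 4.1 and 3.2

Write $N=1+\gamma$. We use Chebyshev's sum inequality in the form $\langle F(h_k)(\rho_k-\bar\rho)\rangle\ge0$ for nondecreasing $F$.

### C.1 Bounds for one client

**Lemma C.1.** *For admissible $(s,h)$ and $n\ge1$, let $a_n(h)=(1/N-h)_+(1-h)^{n-1}$. Then*

$$0\le A\le B\le\phi(h)\le B+\gamma A,\qquad (P^n)_{22}\ge a_n(h),\qquad B\ge1/N-a_n(h).$$

*Proof.* On the two eigenvalues, $\phi$ agrees with an affine function of nonnegative slope. Since $H\mathbf 1=(0,h)^\top$, this gives $B\ge A$. Jensen's inequality with (5) and (6) gives $(P^j\mathbf 1)_2\ge(1-h)^j$. Taking $j=n$ yields $B\le\phi(h)$. Summing in (8) yields $B+\gamma A\ge\phi(h)$.

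We next show that $(P^j)_{22}\ge a_j(h)$ for all $j\ge1$.

If $Ns\le1-h$, then $P\ge(1-h)I-H(s,0)\ge0$ entrywise. Taking powers gives

$$(P^j)_{22}\ge\frac{(1-h)^j+\gamma(1-h-Ns)^j}{N}\ge a_j(h).$$

If $Ns>1-h$, then $P_{12}=s>P_{22}$, so the second column of $P$ dominates $P_{22}\mathbf 1$. Since $P\mathbf 1\ge(1-h)\mathbf 1$, we get $(P^j)_{22}\ge P_{22}(1-h)^{j-1}$. Admissibility gives $\det P=1-h-s(N-h)\ge0$, so $s\le1/N$. Hence $P_{22}\ge(1/N-h)_+$, as required.

Finally, (7) gives

$$B\ge h+h\sum_{j=1}^{n-1}a_j(h)=h+(1/N-h)_+-a_n(h)\ge1/N-a_n(h).\qquad∎$$

### C.2 The lower bounds in Theorem 4.1

Subtract $\rho_{\min}$ from $q$, $v$ and all $\rho_k$, keeping the matrices unchanged. The recursion is unaffected. Now $\rho_k\ge0$ and $\theta=\bar\rho/N$. We show that a round of any length preserves

$$\mathcal R=\{(q,v):\ q\ge0,\ v\ge\theta,\ \gamma q+v\ge\bar\rho\}.$$

Every point of $\mathcal R$ dominates a point of the segment from $(0,\bar\rho)$ to $(\theta,\theta)$. The round map is affine and order preserving, and $\mathcal R$ is convex and closed upward. It therefore suffices to check the images of these two endpoints. Nonnegativity of $q$ is immediate.

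At either endpoint, $\gamma q+v=\bar\rho$. By Lemma C.1, client $k$ changes this quantity by

$$(B+\gamma A)\rho_k-\gamma Aq-Bv\ge\phi(h_k)(\rho_k-\bar\rho).$$

The average change is nonnegative.

It remains to check $v\ge\theta$. Lemma C.1 implies $\phi(h)/N\le B\le\phi(h)$. From $(\theta,\theta)$, client $k$ therefore changes $v$ by

$$B(\rho_k-\theta)\ge\phi(h_k)(\rho_k-\bar\rho)/N,$$

which has nonnegative average. From $(0,\bar\rho)$, its new value of $v$ is

$$\bar\rho\,(P^n)_{22}+\rho_kB\ge\rho_k/N-a_n(h_k)(\rho_k-\bar\rho).$$

Since $a_n$ is nonincreasing, the average is at least $\bar\rho/N$.

Thus a trajectory started at OSA stays in $\mathcal R$. Every round contracts Euclidean distances by a factor at most $1-\eta\min_k\lambda_{\min}(\Sigma_k)<1$. Every other trajectory with the same schedule therefore approaches this one.

In the original coordinates, points of $\mathcal R$ satisfy $v\ge\theta$ and $\gamma q+v\ge N\theta$. Cauchy–Schwarz gives $\gamma q^2+v^2\ge N\theta^2$. Together with (3), this proves part 1.

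For part 3, suppose all $s_k$ are equal. Then $(A,B)^\top=\mathbf 1-P^n\mathbf 1$ is nondecreasing in $h$. From $(\bar\rho,\bar\rho)$, the mean displacements $\langle A_k(\rho_k-\bar\rho)\rangle$ and $\langle B_k(\rho_k-\bar\rho)\rangle$ are nonnegative. So the region $\{q\ge\bar\rho,\ v\ge\bar\rho\}$ is preserved, and the same argument applies.

### C.3 The matching construction

Label the clients so that $\rho_1=\rho_{\min}$. Take $s_1=1/(2N)$ and $s_k=\delta\le s_1$ for $k\ge2$, which specifies $\sigma_1^2(k)=s_k/\eta$. The values $\rho_k$ are fixed and $h_k=O(\eta)$. For small $\eta$, each $H(s_k,h_k)$ has trace below one and is admissible.

A cycle consists of $R$ rounds of length $n$, followed by $R$ rounds of length one. We take limits of these affine maps in the order $\delta\to0$, $n\to\infty$, $\eta\to0$, $R\to\infty$.

After the first two limits, a long round takes client 1 to $(\rho_{\min},\rho_{\min})$ and client $k\ge2$ to $(q,\rho_k)$. The round map becomes

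$$(q,v)\mapsto\big(\rho_{\min}+(1-1/K)(q-\rho_{\min}),\ \bar\rho\big). \tag{19}$$

After the third limit, a short round becomes $I-H(s_1,0)/K$. This map preserves $\gamma q+v$ and multiplies $q-v$ by $1-1/(2K)$.

As $R\to\infty$, the cycle map therefore converges to the constant map with value

$$q=v=(\gamma\rho_{\min}+\bar\rho)/N=\theta .$$

The fixed point of an affine map is continuous in its coefficients wherever the linear part has no eigenvalue one. Hence finite $R,n$ and positive $\eta,\delta$ place the fixed point of the cycle arbitrarily close to $(\theta,\theta)$. The end-of-cycle models converge to this fixed point. This proves part 2 of Theorem 4.1. ∎

### C.4 Proof of Theorem 3.2

By (3) and Theorem 3.1,

$$d(w^{[n]})\ge\frac{\bar\rho}{C_n\|\alpha_{\mathcal S}\|}=\frac{d(w^{\rm OSA})}{C_n\sqrt N}.$$

For the converse, use only the long rounds of Section C.3. By (19), their fixed point can be made arbitrarily close to $(\rho_{\min},\bar\rho)$. The ratio $d(w^{\rm OSA})/d(w^{[n]})$ then approaches

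$$\frac{\sqrt N\,\bar\rho}{\sqrt{\gamma\rho_{\min}^2+\bar\rho^2}} .$$

This tends to $\sqrt N$ as $\sigma_2(1)\to0$ with the other label variances fixed. Finally, $d(w^{\rm ERM})\ge d(w^{\rm OSA})$. ∎

## D Proof of Theorem 5.1

**Part 1.** We have $G(\lambda)\le\phi(\lambda)/(n\lambda)$ and $G\le g$. Hence $nG^2/\phi\le g/\lambda$. Completing the square in each term of (10) gives

$$\bar\rho-v(w^{[n]})\le\frac{n\beta}{4}\big\langle e^\top G(\mathsf H_k)^2\phi(\mathsf H_k)^{-1}e\big\rangle\le\frac g4\big\langle\beta e^\top\mathsf H_k^{-1}e\big\rangle=\frac g4(1-\bar\rho).$$

**Part 2.** Take $\alpha_{\mathcal I}=(1,0)$, $\alpha_{\mathcal S}=1$, $\sigma_3^2=1/4$, $\eta=1$ and $n=2$. Write $\nu_k=\sigma_2^2(k)$, $e=(0,0,1)^\top$ and $\ell=(-1,0,1)^\top$. For any covariance of $x_{\mathcal I}$,

$$\Sigma_k(w_k-\alpha^*)=\nu_ke,\qquad \Sigma_k\ell=(\nu_k+1/4)e .$$

Thus $\rho_k=\nu_k/(\nu_k+1/4)$, and the same formula with $\langle\nu_k\rangle$ gives the reliance of ERM. All these reliances are positive when every $\nu_k>0$. Solving the fixed-point equation gives

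$$v(w^{[2]})=\langle\nu_k\omega_k\rangle,\qquad \omega_k=u^\top(2I-\Sigma_k)e,\qquad u=\langle2\Sigma_k-\Sigma_k^2\rangle^{-1}e .$$

We first construct a population in which the $\omega_k$ take both signs at $\nu=0$. At that point $e=4\Sigma_k\ell$, so $\langle\omega_k\rangle=4e^\top\ell=4$. It suffices to make one $\omega_k$ negative.

Use three client types, whose invariant features have covariances

$$\begin{pmatrix}1/4&\delta/4\\ \delta/4&\delta^2\end{pmatrix},\qquad\begin{pmatrix}1/8&0\\0&\delta^2\end{pmatrix},\qquad\begin{pmatrix}1/8&1/16\\1/16&1/8\end{pmatrix}.$$

At $\nu=0$, their full Hessians are positive definite and have traces $3/4+\delta^2$, $1/2+\delta^2$ and $5/8$. So $\eta=1$ is allowed for small $\delta$ and small $\nu$.

Consider an equal mixture of the first two types at $\nu=0$, and let $T=\operatorname{diag}(1,\delta,1)$. Direct multiplication gives

$$T^{-1}\langle2\Sigma_k-\Sigma_k^2\rangle T^{-1}\longrightarrow Q=\frac1{64}\begin{pmatrix}19&12&16\\12&124&10\\16&10&41\end{pmatrix}\qquad(\delta\to0).$$

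The matrix $Q$ is positive definite, and $(Q^{-1})_{23}>0$ because $12\cdot16-19\cdot10=2$. Since $Tu\to Q^{-1}e$, the entries $u_1,u_3$ stay bounded while $u_2\to+\infty$. For a client of the third type,

$$u^\top(2I-\Sigma_k)e=-\frac{u_1}8-\frac{u_2}{16}+\frac{13u_3}8,$$

which is negative for small $\delta$. Fix such a $\delta$.

Now take $m$ clients of each of the first two types and one of the third. As $m\to\infty$, the vector $u$ converges to that of the equal mixture. For large $m$, the last client therefore has $\omega_k<0$.

Since the $\omega_k$ take both signs, there are strictly positive vectors $\nu^+$ and $\nu^-$ with $\langle\nu_k^+\omega_k\rangle>0>\langle\nu_k^-\omega_k\rangle$. By continuity, for small $\varepsilon>0$ the label variances $\varepsilon\nu^+$ and $\varepsilon\nu^-$ give values of $v(w^{[2]})$ with opposite signs. Along the segment between them, all variances are positive and the step size remains allowed. The intermediate value theorem gives an instance with $w^{[2]}_{\mathcal S}=v(w^{[2]})=0$. ∎
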